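\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.15in]{geometry}
\usepackage{algorithm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\tr}{\mathrm{tr}\,}
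\newcommand{\diag}{\mathrm{diag}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\textbf{On the Kesten--Stigum threshold for community detection under representation constraints}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In the representation-aware stochastic block model, the planted clusters of a similarity graph give every node proportional representation with respect to a second, known graph $\calR$. This confines the centered cluster indicators to a subspace whose dimension $m$ may be far smaller than the number of nodes $N$. We ask how much statistical power the constraint provides. Let $\Lambda$ be the total information in the similarity graph divided by $m$. We give a polynomial-time algorithm that achieves weak recovery whenever $\Lambda>1$. It works for every representation graph with $m$ large, every fixed number of equal-sized clusters and every edge density, provided that all node pairs are informative to within a constant factor of each other. Thus the constraint lowers the Kesten--Stigum threshold by the factor $m/N$, and on the order of $m$ edges can suffice. The result extends to arbitrary linear constraints on the labels. The constant $1$ is optimal: for two clusters, no estimator succeeds when $\Lambda<1$ on a family of representation graphs that includes group fairness with any number of equal groups. We also show that a misclassification rate of $O(1/\Lambda)$ is attainable in polynomial time, and that this rate is minimax optimal for two clusters when the information per node is small. The proof analyzes self-avoiding matrix products through a linear recursion on their coefficients, without counting walks.
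\end{abstract}

\section{Introduction}

Clustering is often carried out under constraints. \citet{KSAM} studied spectral clustering when each cluster must contain a proportional share of each protected group. \citet{GD} moved this requirement to the level of individuals: each node has its own representatives, specified by a \emph{representation graph} $\calR$, and they must be spread proportionally over the clusters. Both papers plant a partition that obeys the constraint and prove that a constrained spectral algorithm finds it. Both need a signal that would also suffice for consistency in the ordinary stochastic block model (SBM).

However, a constraint that the planted partition is known to obey is also information about that partition. For the ordinary SBM with two clusters, the amount of signal needed to do better than guessing is known exactly, and is given by the Kesten--Stigum threshold \citep{DKMZ,MNS15,Mas,MNS18}. In this paper we find the corresponding threshold under representation constraints.

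\subsection{Problem setting and applications}

We observe $\calR$ and a similarity graph $\calG$ on the same $N$ nodes. Two nodes that are adjacent in $\calR$ are joined in $\calG$ with probability $p$ or $q$, according to whether they share a cluster. For other pairs the probabilities are $r$ and $s$. The constraint says that the centered cluster indicators lie in a known subspace. We call its dimension $m$ the \emph{nullity} of $\calR$.

\begin{example}\label{ex:edges}
Take two clusters and small probabilities with $\frac{p-q}{p+q}=\frac{r-s}{r+s}=\lambda$. In the ordinary SBM with this contrast, weak recovery needs $N/(2\lambda^2)$ edges in expectation. We show that $(1+\epsilon)m/(2\lambda^2)$ edges suffice under any representation constraint of large nullity $m$. If $m=\sqrt N$, almost every node of $\calG$ is then isolated. If $\calR$ consists of $P$ equal protected groups, then $m=N-P$, and we show that $(N-P)/(2\lambda^2)$ edges are also asymptotically necessary.
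\end{example}

Fairness is not the only source of such constraints. Must-link constraints, cannot-link constraints between two clusters, and the knowledge that certain overlapping sets of nodes are evenly split all restrict the indicators to a subspace. Our upper bounds apply to any combination of them.

\subsection{Contributions and results}

Section~\ref{sec:prelim} defines the information $F_{ij}$ carried by a pair of nodes, and the ratio $\Lambda=\sum_{i,j}F_{ij}/m$. We make three contributions.

First, we show that weak recovery is possible in polynomial time as soon as $\Lambda>1$ (Theorem~\ref{thm:main}). The graph $\calR$ need not be regular, its null space need not be incoherent, and the planted partition need not be random.

Second, we show that the constant $1$ cannot be lowered (Theorem~\ref{thm:lower}). This locates the exact threshold for two clusters on a three-parameter family of representation graphs, in which $m/N$ can be arbitrarily close to $0$ or to $1$. The family contains the model of \citet{KSAM} with equal groups (Corollary~\ref{cor:groups}).

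Third, we show that the fraction of misclustered nodes can be made $O(1/\Lambda)$, and we give a matching lower bound (Theorems~\ref{thm:rate} and~\ref{thm:ratelower}). So $\Lambda\to\infty$ suffices for consistency. The condition of \citet{GD} requires a regular $\calR$ and $\Lambda\gg(N/m)\ln N$.

Section~\ref{sec:alg} describes the algorithms and Section~\ref{sec:analysis} analyzes them. All lemmas are proved in the appendix.

\subsection{Related results}

The Kesten--Stigum threshold for the SBM was predicted by \citet{DKMZ}. For two clusters, \citet{MNS15} proved impossibility below it, and \citet{Mas} and \citet{MNS18} gave algorithms above it. Extensions to more clusters and other algorithms are due to \citet{BLM}, \citet{AS} and \citet{DM}, among others. For graphs with labelled or weighted edges, see \citet{LMX} and \citet{SM}. These results do not exploit constraints on the labels.

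Constraints and structured priors have been studied with methods from statistical physics. \citet{VGA} predicted that pairwise constraints shift the detection threshold, and \citet{DZ} considered labels generated by a random neural network. \citet{Aubin} analyzed generative priors under Gaussian noise. With homogeneous Gaussian noise a subspace constraint is easy to handle, since projecting onto the subspace gives a smaller instance of the same model. Projecting a sparse graph gives instead a matrix with dependent entries, which may be heavy-tailed and has no local tree structure.

Our estimator builds on those of \citet{HS} and \citet{DHS}, who evaluate sums over self-avoiding walks by the color coding of \citet{AYZ}. They bound the variance by counting pairs of walks. In our setting consecutive edges are linked by entries of a projection matrix. These have both signs, and a term-by-term bound loses their cancellation. We use creation operators instead. The smallness of the crossing terms in our proof is akin to the intrinsic freeness of \citet{BBvH}, and Fock space operators have been used for matrix concentration by \citet{Fock}. Weighting observations by their information is standard for inhomogeneous noise \citep{PKK,DK}, and our rescaling of the subspace resembles that of \citet{Forster}. The lower bound uses the second moment method as in \citet{BMNN} and \citet{PWBM}.

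\section{Notation and preliminaries}\label{sec:prelim}

Let $A$ and $R$ be the adjacency matrices of the undirected graphs $\calG$ and $\calR$ on the node set $[N]$. Only $\calR$ may have self-loops. We write $\norm\cdot$ for the Euclidean or operator norm, $\norm\cdot_F$ for the Frobenius norm, $\rho(\cdot)$ for the spectral radius, and $\circ$ for the entrywise product. Running times count real arithmetic operations.

\subsection{Representation constraint}

The planted clusters $\calC_1,\dots,\calC_K$ have size $N/K$ each. The representation constraint of \citet{GD} then reads
\begin{equation}\label{eq:constraint}
\sum_{j\in\calC_k}R_{ij}=\frac1K\sum_{j=1}^NR_{ij},\qquad i\in[N],\ k\in[K].
\end{equation}
Let $\Gamma_{ij}=K-1$ if $i$ and $j$ share a cluster, and $\Gamma_{ij}=-1$ otherwise. The columns of $\Gamma$ are the centered indicators $K\one_{\calC_k}-\one$, and $\Gamma/N$ is the orthogonal projection onto their span. Condition \eqref{eq:constraint} says that these columns lie in
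\[
V_\calR=\{x\in\R^N: Rx=0,\ \one^\top x=0\}.
\]
The nullity of $\calR$ is $m=\dim V_\calR$. For an estimated partition, $\err$ denotes the fraction of misclustered nodes, minimized over permutations of the labels. \emph{Weak recovery} means $\E[\err]\le1-1/K-c$ for a constant $c>0$, and \emph{consistency} means $\E[\err]\to0$.

\subsection{$\calR$-SBM and its information}

In the $\calR$-SBM, the variables $A_{ij}$, $i<j$, are independent, and
\begin{equation}\label{eq:model}
\mathrm P(A_{ij}=1)=a_{ij}+\delta_{ij}\Gamma_{ij},\qquad
(a_{ij},\delta_{ij})=\begin{cases}\big(\frac{p+(K-1)q}K,\frac{p-q}K\big)&\text{if }R_{ij}=1,\\[2pt]\big(\frac{r+(K-1)s}K,\frac{r-s}K\big)&\text{if }R_{ij}=0.\end{cases}
\end{equation}
The probabilities $p\ne q$ and $r\neq s$ are known and may depend on $N$. For all $i,j\in[N]$ define
\[
F_{ij}=\frac{\delta_{ij}^2}{a_{ij}(1-a_{ij})},\qquad \Lambda=\frac1m\sum_{i,j=1}^NF_{ij}.
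\]
We write $f_1$ and $f_0$ for the values of $F_{ij}$ when $R_{ij}=1$ and $R_{ij}=0$. If $R=\one\one^\top$, $p=a/N$ and $q=b/N$, then $\Lambda\to(a-b)^2/(K(a+(K-1)b))$. This is the usual Kesten--Stigum ratio.

\begin{assumption}\label{ass:L}
$1/L\le f_1/f_0\le L$ for a constant $L\ge1$.
\end{assumption}

We make this assumption throughout. Let $f$ be the average entry of $F$ and let $\Phi=F/f$. The entries of $\Phi$ lie in $[1/L,L]$ and average to one. Put
\[
B_{ij}=\frac{\delta_{ij}(A_{ij}-a_{ij})}{a_{ij}(1-a_{ij})},\qquad \xi_{ij}=\frac{B_{ij}}{fN},\qquad \kappa_{ij}=\frac{\delta_{ij}}{a_{ij}}-\frac{\delta_{ij}}{1-a_{ij}}.
\]
Since $|\delta_{ij}|\le\min(a_{ij},1-a_{ij})$, we have $|\kappa_{ij}|\le1$ and $F_{ij}\le1$, and hence $\Lambda\le N^2/m$. A direct computation gives
\begin{equation}\label{eq:moments}
\E\,\xi_{ij}=\frac{\Phi_{ij}\Gamma_{ij}}N,\qquad \E\,\xi_{ij}^2=\frac{\Phi_{ij}(1+\kappa_{ij}\Gamma_{ij})}{\Lambda m}\le\frac{KL}{\Lambda m}.
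\end{equation}

Given $\epsilon\in(0,1]$, set $\eta=(1+\epsilon)^{1/4}-1$ and $\beta_0=(1+\epsilon)^{-1/4}$. Fix numbers $\beta_1,\beta,\gamma,\theta$ depending only on $\epsilon$, and a length $\ell$, with
\[
\beta_0<\beta_1<\beta<\gamma<\theta<1,\qquad \ell=\Big\lceil\frac{\ln m}{\ln(\theta/\gamma)}\Big\rceil.
\]
The letters $C$ and $c$ denote positive constants that depend only on $K$, $L$, $\epsilon$ and, where it appears, a constant $D$. The same holds for the meaning of ``large $m$'', for $O(1)$, and for $o(1)$, which refers to $m\to\infty$.

\section{Representation-aware walk algorithms}\label{sec:alg}

The algorithms take a subspace $V\subseteq\R^N$ of dimension $m$ as input. The main case is $V=V_\calR$.

\subsection{Balancing the subspace}

Some nodes are tightly constrained by $V$ while others are almost free, and nodes also differ in how much information they receive. The following weights compensate for both effects.

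\begin{lemma}\label{lem:weights}
One can compute in polynomial time a positive vector $g\in\R^N$ with average entry one, and a matrix $Y\in\R^{N\times m}$ with column space $V$ and rows $y_1^\top,\dots,y_N^\top$, such that, with $w=\Phi g/N$,
\[
Y^\top\diag(w)Y=I,\qquad g_j\Big(\frac Nm\norm{y_j}^2+\frac\eta{w_j}\Big)\le(1+\eta)^2\quad\text{for all }j.
\]
\end{lemma}

Write $G=\diag(g)$, $W=\diag(w)$, $\tau_j=w_j\norm{y_j}^2$ and $h_j=\frac Nmg_j^2\norm{y_j}^2$. Then
\begin{equation}\label{eq:weights}
\frac1L\le w_j\le L,\qquad \norm Y^2\le L,\qquad g_j\le C,\qquad \sum_j\tau_j=m,\qquad h_j\le(1+\eta)^2g_j.
\end{equation}

\subsection{Self-avoiding products}

Let $(\xi_e)$ be independent random variables indexed by the pairs $e=\{i,j\}$, $i\ne j$, and let $Y_1,Y_2\in\R^{N\times m}$ with $m\le N$. With $\mathbf e_i$ the standard basis vectors, define
\begin{equation}\label{eq:Z}
J_e=Y_1^\top(\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top)Y_2,\qquad
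Z_k=\sum_{e_1,\dots,e_k\text{ distinct}}\xi_{e_1}\cdots\xi_{e_k}\,J_{e_1}\cdots J_{e_k},
\end{equation}
and $Z_0=I$. Thus $Z_k$ is the $k$th power of the projected matrix $\sum_e\xi_eJ_e$, with every term that repeats a pair removed. We call $(\xi,Y_1,Y_2)$ \emph{$D$-bounded} if
\[
\norm{Y_1},\norm{Y_2}\le D,\qquad |\E\,\xi_e|\le D/N,\qquad \E\,\xi_e^2\le D/m.
\]

\begin{lemma}\label{lem:color}
Suppose that $(\xi,Y_1,Y_2)$ is $D$-bounded, $m$ is large and $k\le\ell$. In time $N^{O(1)}$ one can compute a random matrix $\hat Z_k$ with $\E[\hat Z_k\mid\xi]=Z_k$ and $\E\norm{\hat Z_k-Z_k}_F^2\le\gamma^{2\ell+2}/N^2$.
\end{lemma}

Algorithm~\ref{alg:weak} is designed for weak recovery and Algorithm~\ref{alg:cons} for consistency.

\begin{algorithm}[ht]
\caption{\textsc{RepWalk}}\label{alg:weak}
\begin{enumerate}\itemsep0pt
\item Compute $g$, $Y$, $\tau$ and $h$ using Lemma~\ref{lem:weights}.
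\item Draw $k$ uniformly from $[\ell]$ and compute $\hat Z_k$ for $(\xi,GY,Y)$. Draw a column of $\hat Z_k$ with probability proportional to its squared norm, and normalize it to a unit vector $v$. If $\hat Z_k=0$, set $v=0$.
\item Let $z$ be one of the following three vectors, each with probability $1/3$:
\begin{align*}
z^{1,i}&=(\Phi_{ij}g_j)_{j\in[N]}&&\text{with $i$ uniform in }[N],\\
z^{2,i}&=(\Phi_{ij}\kappa_{ij}h_j)_{j\in[N]}&&\text{with $i$ drawn with probability }\tau_i/m,\\
z^{3,i}&=\sqrt N\,(\Phi_{ij}(Yv)_j)_{j\in[N]}&&\text{with $i$ uniform in }[N].
\end{align*}
\item Clip the entries of $z$ to $[-t,t]$, for a large constant $t$, to obtain $\tilde z$. Put node $j$ in the first cluster with probability $(1+\tilde z_j/t)/2$, and otherwise in a uniformly random other cluster.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsc{RepWalk} with $k$-means}\label{alg:cons}
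\begin{enumerate}\itemsep0pt
\item If $\dim V$ is below a large constant $m_0$, enlarge $V$ to dimension $\min(m_0,N)$. Let the columns of $Y$ be an orthonormal basis of $V$.
\item With $\epsilon=1$ and $\xi'_{ij}=\xi_{ij}/\Phi_{ij}$, compute $\hat Z_\ell$ for $(\xi',Y,Y)$.
\item Split the rows of $Y\hat Z_\ell$ into $K$ clusters by a constant-factor approximation algorithm for $k$-means.
\end{enumerate}
\end{algorithm}

\subsection{Comments on the proposed algorithms}

\paragraph{The three candidates.} The vectors $z^{1,i}$ and $z^{2,i}$ do not depend on $\calG$. They are needed because the planted partition is not random, and may be correlated with the geometry of $V$. Such a correlation can weaken the signal or inflate the noise in $Z_k$. We show that whenever it does, one of these two vectors already achieves weak recovery.

\paragraph{Computational complexity.} The exponent of the running time depends on $K$, $L$ and $\epsilon$, and we have not tried to reduce it.

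\section{Analysis}\label{sec:analysis}

\subsection{Threshold results}

\begin{theorem}[Recovery above the threshold]\label{thm:main}
Fix $K\ge2$, $L\ge1$ and $\epsilon\in(0,1]$. There are $c>0$ and $m_0$ with the following property. Let $\calR$ be any representation graph with nullity $m\ge m_0$, and let the planted clusters satisfy \eqref{eq:constraint}. If $\Lambda\ge1+\epsilon$, then Algorithm~\ref{alg:weak} with $V=V_\calR$ runs in time $N^{O(1)}$ and satisfies
\[
\E[\err]\le1-\frac1K-c.
\]
More generally, the conclusion holds without \eqref{eq:constraint} for any subspace $V$ of dimension $m\ge m_0$, provided that $\sum_{i,j}F_{ij}\ge(1+\epsilon)m$ and that some column $x$ of $\Gamma$ satisfies $\mathrm{dist}(x,V)\le c\norm x$.
\end{theorem}

The converse uses the following representation graphs.

\begin{definition}
Let $n\ge2$ be even, and suppose that either $b=1$, or $n\ge4$ and $\gcd(n-2,b)\le2$. Consider the graph on $[n]\times\mathbb Z_b$ that has all self-loops and joins $(i,t)$ to $(j,t+1)$ whenever $i<j$. Its \emph{blocks} are the sets $\{i\}\times\mathbb Z_b$. We let $\calR(P,n,b)$ be the disjoint union of $P$ copies of this graph.
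\end{definition}

This graph is $n$-regular and has $N=Pnb$ nodes. By Lemma~\ref{lem:kernel} below, its nullity is $P(n-1)$. With $K=2$ it satisfies the regularity and rank assumptions of \citet{GD}. For $b=1$ it consists of $P$ protected groups of size $n$.

\begin{theorem}[Impossibility below the threshold]\label{thm:lower}
Let $K=2$ and $\calR=\calR(P,n,b)$. Draw the planted partition uniformly from the equal-sized partitions that satisfy \eqref{eq:constraint}. If $\Lambda\le1-\epsilon$, then every estimator has $\E[\err]\ge\frac12-Cm^{-1/4}$.
\end{theorem}

\begin{corollary}[Group fairness]\label{cor:groups}
For two clusters and $P$ protected groups of equal even size, where $1\le P\le N/2$ may depend on $N$, weak recovery has a sharp threshold at
\[
\frac NPf_1+\Big(N-\frac NP\Big)f_0=1-\frac PN.
\]
As $N\to\infty$, it is possible in polynomial time if the left side is at least $1+\epsilon$ times the right side. It is impossible if the left side is at most $1-\epsilon$ times the right side.
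\end{corollary}

\subsection{Consistency results}

\begin{theorem}[Error bound]\label{thm:rate}
For every representation graph and all planted clusters that satisfy \eqref{eq:constraint}, Algorithm~\ref{alg:cons} with $V=V_\calR$ runs in time $N^{O(1)}$ and has $\E[\err]\le C/\Lambda$, where $C$ depends only on $K$ and $L$.
\end{theorem}

\begin{theorem}[Optimality of the error bound]\label{thm:ratelower}
Let $K=2$, let $N$ be a multiple of $4$, and let $m\ge6$ be a multiple of $3$. Suppose that $m/N^2\le f_0\le1/(8N)$. There is a representation graph of nullity $m$ on which every estimator has $\E[\err]\ge1/(384L\Lambda)$ for some planted clusters that satisfy \eqref{eq:constraint}.
\end{theorem}

\subsection{Discussion}

Corollary 4.1 of \citet{GD} assumes $p\ge q\ge r\ge s$ and an eigengap much larger than $\sqrt{pN\ln N}$. The matrix $(a_{ij})$ vanishes on $V_\calR$, so this eigengap is at most $2\norm{\delta\circ\Gamma}\le2KN\max|\delta_{ij}|$. As $F_{ij}\ge\delta_{ij}^2/p$, their condition forces $Nf\gg\ln N$. Theorem~\ref{thm:rate} needs only $Nf\gg m/N$.

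Theorem~\ref{thm:lower} shows that $\Lambda>1$ is the best condition of this form that is valid for all $\calR$. It does not say that every $\calR$ has its threshold at $1$. If $\calR$ admits a single feasible partition, for instance, exhaustive search needs no edges. For $K\ge3$, the case $R=\one\one^\top$ shows that lowering the constant would give an efficient algorithm below the Kesten--Stigum threshold, contrary to the prediction of \citet{DKMZ}.

Assumption~\ref{ass:L} cannot simply be dropped. Take $K=2$, $r=s$ and $\calR=\calR(P,n,b)$ with $P\to\infty$. Flipping the labels within a copy does not change the law of $\calG$, so weak recovery is impossible. Yet $\Lambda\ge f_1nb$ can be arbitrarily large.

The last part of Theorem~\ref{thm:main} covers clusters that are only approximately representative, including cases where $R$ has full rank. If $V$ is spanned by the eigenvectors of $R$ with eigenvalues in $[-u,u]$, then $\mathrm{dist}(x,V)\le\norm{Rx}/u$.

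\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:rate}}

The proof has three steps.
\begin{enumerate}\itemsep0pt
\item We write the coefficients of $Z_k$ as the $k$th iterate of one linear operator, and bound the parts of this operator (Lemmas~\ref{lem:rec} and~\ref{lem:creation}).
\item We show that if the signal grows faster than the noise, then $Z_k$ is comparable to its mean for a constant fraction of the lengths $k$ (Lemmas~\ref{lem:power} and~\ref{lem:walk}).
\item We verify this growth condition for each algorithm.
\end{enumerate}

Let $(\xi,Y_1,Y_2)$ be $D$-bounded. Put $\mu_e=\E\,\xi_e$, and choose any $\sigma_e>0$ with $\E\,\xi_e^2\le\sigma_e^2\le D/m$. The signal and the noise are described by
\[
M=\sum_e\mu_eJ_e,\qquad \calN(H)=\sum_e\sigma_e^2J_e^\top HJ_e.
\]
Note that $\norm M_F\le D^3$.

Consider families $U=(U_\alpha)$ of matrices with $m$ rows, indexed by the sets $\alpha$ of at most $\ell$ pairs, with norm $\norm U^2=\sum_\alpha\norm{U_\alpha}_F^2$. We set $U_\alpha=0$ if $|\alpha|>\ell$. The \emph{degree} of $U$ is the largest $|\alpha|$ with $U_\alpha\neq0$. A family represents the multilinear polynomial $U(\xi)=\sum_\alpha U_\alpha\prod_{e\in\alpha}(\xi_e-\mu_e)/\sigma_e$. By independence,
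\begin{equation}\label{eq:parseval}
\E\,U(\xi)=U_\emptyset,\qquad \E\norm{U(\xi)}_F^2=\sum_\alpha\norm{U_\alpha}_F^2\prod_{e\in\alpha}\frac{\mathrm{Var}\,\xi_e}{\sigma_e^2}\le\norm U^2.
\end{equation}
A matrix acts on a family by multiplying each $U_\alpha$ on the left. We define two further operators,
\[
(\calT U)_\alpha=\sum_{e\in\alpha}\sigma_eJ_eU_{\alpha\setminus e},\qquad
(\calE U)_\alpha=-2\sum_{e\in\alpha}\mu_eJ_eU_\alpha-\sum_{e\notin\alpha}\frac{\mu_e^2}{\sigma_e}J_eU_{\alpha\cup e}.
\]
All of them act column by column, so their norms do not depend on the number of columns. Let $\calZ_k$ be the family that represents $Z_k$.

\begin{lemma}\label{lem:rec}
For $k\le\ell$ we have $\calZ_k=(M+\calT+\calE)^kI$.
\end{lemma}

The next lemma replaces the counting of walks.

\begin{lemma}\label{lem:creation}
Let $U$ have degree at most $d$, let $Q$ be an $m\times m$ matrix, and let $H\succeq0$. Then
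\begin{align}
\norm{Q\calT U}^2&\le\sum_\alpha\tr\big(U_\alpha^\top\calN(Q^\top Q)U_\alpha\big)+\frac{Cd}m\norm Q^2\norm U^2,\label{eq:creation}\\
\calN(H)&\preceq2\max_e\sigma_e^2\,\norm{Y_1}^2\norm{Y_2}^2(\tr H)\,I,\label{eq:trace}\\
\norm{\calE U}&\le\frac{Cd\sqrt m}N\norm U.\label{eq:E}
\end{align}
In particular, $\E\norm{Z_k}_F^2\le C^km$ for large $m$ and $k\le\ell$.
\end{lemma}

The matrix $M$ need not be symmetric. Its powers are controlled by the following known fact (see \citealp{Gil} for sharper forms), which we prove for completeness.

\begin{lemma}\label{lem:power}
For all $u,D'>0$ there is $C(u,D')$ such that every square matrix $M$ with $\norm M_F\le D'$ satisfies $\norm{M^k}\le C(u,D')(\rho(M)+u)^k$ for all $k\ge0$.
\end{lemma}

Call a length $k$ \emph{good} if
\begin{equation}\label{eq:good}
\gamma^{-(k+1)}\norm{M^{k+1}}\ge\max\Big\{\sqrt m,\ \max_{0\le j\le k}\gamma^{-j}\norm{M^j}\Big\}.
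\end{equation}

\begin{lemma}\label{lem:walk}
Suppose that $\rho(M)\ge\theta$, and that $\calN(H)\preceq\beta_1^2H$ for some $H$ with $I\preceq H\preceq DI$. Then, for large $m$:
\begin{enumerate}\itemsep0pt
\item[(a)] $\norm{M\,\E Z_k-M^{k+1}}\le o(1)\norm{M^{k+1}}$ for all $k\le\ell$;
\item[(b)] $\norm{\calZ_k}\le C\norm{M^{k+1}}$ for all good $k\le\ell$;
\item[(c)] at least $c\ell$ lengths $k\in[\ell]$ are good.
\end{enumerate}
\end{lemma}

\subsubsection{Proof of Theorem~\ref{thm:main}}

We prove the general statement, with $m=\dim V$ in the definition of $\Lambda$. For $z\in\R^N$ let $\Delta(z)=\norm{\Gamma z}_\infty/N$. This is the largest absolute difference between the mean of $z$ on a cluster and its overall mean. We will show that the vector $z$ in Step 3 satisfies
\begin{equation}\label{eq:goal}
\E\,\Delta(z)^2\ge c.
\end{equation}
Let $\zeta\in(0,1/2)$ be a small constant to be chosen below, and assume that $\mathrm{dist}(x,V)\le\zeta\norm x$. No constant $C$ in the next two paragraphs depends on $\zeta$. We may assume that
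\begin{equation}\label{eq:generic}
\frac1N\sum_i\Delta(z^{1,i})^2\le\zeta^2,\qquad \frac1m\sum_i\tau_i\,\Delta(z^{2,i})^2\le\zeta^2,
\end{equation}
because otherwise \eqref{eq:goal} holds with $c=\zeta^2/3$.

By \eqref{eq:moments} and \eqref{eq:weights}, the triple $(\xi,GY,Y)$ is $D$-bounded for a constant $D$. Take $\sigma_e^2=\E\,\xi_e^2$, which is positive as $\mu_e\neq0$. Let $S=\Phi\circ\Gamma/N$. Only the diagonal of $S$ is missing from the sum that defines $M$, so
\begin{equation}\label{eq:M}
\norm{M-Y^\top GSY}\le C/N.
\end{equation}
We now verify the two hypotheses of Lemma~\ref{lem:walk}.

\paragraph{The signal.} We have $(SGx)_i=\frac1N\sum_jz^{1,i}_j\Gamma_{ij}x_j$. The vector $(\Gamma_{ij}x_j)_j$ is constant on clusters, has entries at most $K^2$ in absolute value, and has mean $x_i$. The vector $z^{1,i}$ has mean $w_i$. Hence $|(SGx)_i-w_ix_i|\le K^2\Delta(z^{1,i})$, and \eqref{eq:generic} gives $\norm{(SG-W)x}\le K^2\zeta\sqrt N$.

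Choose $v_0$ with $\norm{x-Yv_0}\le\zeta\norm x$. As $\norm x^2=(K-1)N$, we have $\norm{v_0}\ge\frac12\sqrt{N/L}$. Using $Y^\top WY=I$ and \eqref{eq:M},
\[
\norm{M^\top v_0-v_0}\le\norm{Y^\top(SG-W)Yv_0}+\frac CN\norm{v_0}\le C\Big(\zeta+\frac1N\Big)\norm{v_0}.
\]
By telescoping, $\norm{M^k}\ge1-C^k(\zeta+1/N)$ for every $k\ge1$. If $\rho(M)<\theta$, then Lemma~\ref{lem:power} with $u=(1-\theta)/2$ gives $\norm{M^{k_0}}\le1/2$ for a constant $k_0$ that does not depend on $\zeta$. For small $\zeta$ and large $m$ these two bounds contradict each other. Thus $\rho(M)\ge\theta$.

\paragraph{The noise.} Here $J_{\{i,j\}}=g_iy_iy_j^\top+g_jy_jy_i^\top$, so
\[
\calN(I)=\sum_i\Big(\sum_{j\ne i}\sigma_{ij}^2g_j^2\norm{y_j}^2\Big)y_iy_i^\top+Y^\top OY,\qquad O_{ij}=\sigma_{ij}^2g_ig_j\langle y_i,y_j\rangle\ \ (i\ne j),\quad O_{ii}=0.
\]
We have $\norm O_F\le(C/m)\norm{YY^\top}_F\le C/\sqrt m$. By \eqref{eq:moments} and \eqref{eq:weights}, and because the added term $j=i$ is nonnegative,
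\[
\sum_{j\ne i}\sigma_{ij}^2g_j^2\norm{y_j}^2\le\frac1{\Lambda N}\sum_j\Phi_{ij}(1+\kappa_{ij}\Gamma_{ij})h_j\le\frac{(1+\eta)^2}\Lambda w_i+\Delta(z^{2,i}).
\]
The hypothesis $\Lambda\ge1+\epsilon$ gives $(1+\eta)^2/\Lambda\le\beta_0^2$. Therefore
\[
\calN(I)\preceq\big(\beta_0^2+C/\sqrt m\big)I+H_0,\qquad\text{where}\quad H_0=\sum_i\Delta(z^{2,i})\,y_iy_i^\top.
\]
We have $0\preceq H_0\preceq CI$, and $\tr H_0\le L\zeta m$ by \eqref{eq:generic}. So \eqref{eq:trace} gives $\calN(H_0)\preceq C\zeta I$. For $H=I+H_0/\beta_1^2$, small $\zeta$ and large $m$, we obtain
\[
\calN(H)\preceq\big(\beta_0^2+C/\sqrt m+C\zeta\big)I+H_0\preceq\beta_1^2H.
\]
We now fix $\zeta$ and, if necessary, increase $D$ so that $H\preceq DI$.

\paragraph{The third candidate.} Let $k$ be good. Then $\norm{M^{k+1}}\ge\gamma^{\ell+1}$, so Lemma~\ref{lem:color}, Lemma~\ref{lem:walk}(b) and \eqref{eq:parseval} give $\E\norm{\hat Z_k}_F^2\le C\norm{M^{k+1}}^2$. Together with Lemma~\ref{lem:walk}(a) and \eqref{eq:M}, this gives $\norm{Y^\top GSY\,\E\hat Z_k}\ge\frac12\norm{M^{k+1}}$. Hence $\E\norm{SY\hat Z_k}_F\ge c\norm{M^{k+1}}$. By the choice of $v$ and the Cauchy--Schwarz inequality, with $0/0=0$,
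\[
\E\big[\norm{SYv}^2\mid k\big]=\E\,\frac{\norm{SY\hat Z_k}_F^2}{\norm{\hat Z_k}_F^2}\ge\frac{(\E\norm{SY\hat Z_k}_F)^2}{\E\norm{\hat Z_k}_F^2}\ge c.
\]
Also, $\Delta(z^{3,i})\ge|(\Gamma z^{3,i})_i|/N=\sqrt N\,|(SYv)_i|$. So the average of $\Delta(z^{3,i})^2$ over $i$ is at least $\norm{SYv}^2$. By Lemma~\ref{lem:walk}(c), $k$ is good with probability at least $c$. This proves \eqref{eq:goal}.

\paragraph{Rounding.} Every candidate has $\norm z^2\le CN$. Hence $\Delta(z)\le C$, and \eqref{eq:goal} gives $\E\,\Delta(z)\ge c$. Moreover, $\Delta(z-\tilde z)\le K\norm{z-\tilde z}_1/N\le C/t$. So $\E\,\Delta(\tilde z)\ge c/2$ when the constant $t$ is large.

Condition on $z$. Let $\pi_k$ be the mean of $(1+\tilde z_j/t)/2$ over $j\in\calC_k$, and let $\bar\pi$ be the mean of $\pi_1,\dots,\pi_K$. Matching the first output cluster with $\calC_k$ gives expected accuracy
\[
\frac1K\Big(\pi_k+\sum_{k'\ne k}\frac{1-\pi_{k'}}{K-1}\Big)=\frac1K+\frac{\pi_k-\bar\pi}{K-1}.
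\]
The numbers $\pi_k-\bar\pi$ sum to zero, so the largest of them is at least $\Delta(\tilde z)/(2t(K-1))$. Taking the expectation over $z$ finishes the proof.\qed

\subsubsection{Proof of Theorem~\ref{thm:rate}}

The bound is trivial when $\Lambda$ is below any fixed constant, and hence also when $N<m_0$. Enlarging $V$ changes $\Lambda$ by at most a constant factor. So we may assume that $m=\dim V$ is large and that $\Lambda\ge\Lambda_0:=2KL/\beta_1^2$.

By \eqref{eq:moments}, $\E\,\xi'_{ij}=\Gamma_{ij}/N$ and $\E(\xi'_{ij})^2\le KL/(\Lambda m)$. Take $\sigma_e^2=KL/(\Lambda_0m)$. Then $\calN(I)\preceq\beta_1^2I$ by \eqref{eq:trace}. The columns of $\Gamma$ lie in $V$, so $\Pi=Y^\top\Gamma Y/N$ is an orthogonal projection, and $M=\Pi-\frac{K-1}NI$. Thus Lemma~\ref{lem:walk} applies with $H=I$. As $\norm{M^j}=(1-\frac{K-1}N)^j\ge\theta^j$, both $\ell-1$ and $\ell$ are good. It follows that $\norm{\calZ_{\ell-1}},\norm{\calZ_\ell}\le C$.

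Since $\mathrm{Var}\,\xi'_e/\sigma_e^2\le\Lambda_0/\Lambda\le1$, identity \eqref{eq:parseval} gives $\E\norm{Z_\ell-\E Z_\ell}_F^2\le C/\Lambda$. By Lemma~\ref{lem:rec},
\[
\E Z_\ell=M\,\E Z_{\ell-1}+(\calE\calZ_{\ell-1})_\emptyset.
\]
The last term involves only the coefficients with $|\alpha|=1$. Hence \eqref{eq:E} gives $\norm{(I-\Pi)\E Z_\ell}_F\le C\sqrt m/N\le C/\sqrt\Lambda$. Put $Z^*=\Pi\,\E Z_\ell$. By Lemmas~\ref{lem:color} and~\ref{lem:walk}(a),
\[
\E\norm{\hat Z_\ell-Z^*}_F^2\le C/\Lambda,\qquad \norm{Z^*-\Pi}\le1/2.
\]

The rows of $Y\Pi$ have Gram matrix $\Gamma/N$. So they coincide within clusters and are $\sqrt{2K/N}$ apart across clusters. The rows of $YZ^*=Y\Pi Z^*$ therefore coincide within clusters and are at least $d_0=\frac12\sqrt{2K/N}$ apart across clusters.

We finish as in \citet[Lemma 5.3]{LR}. Let the $i$th row of $\hat X$ be the centroid assigned to node $i$. As $YZ^*$ has only $K$ distinct rows, the approximation guarantee gives $\norm{\hat X-YZ^*}_F\le C\norm{\hat Z_\ell-Z^*}_F$. So the rows of $\hat X$ and $YZ^*$ are at distance at least $d_0/2$ for at most $CN\norm{\hat Z_\ell-Z^*}_F^2$ nodes. Among the remaining nodes, two from different clusters never share a centroid. If fewer than $N/K$ nodes were excluded, then every cluster still has a node, and so all remaining nodes are correctly clustered. In either case $\err\le C\norm{\hat Z_\ell-Z^*}_F^2$. Taking expectations proves the theorem.\qed

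\subsection{Proof of Theorems~\ref{thm:lower} and~\ref{thm:ratelower}}

We identify a partition into two clusters with a vector $x\in\{\pm1\}^N$, so that $\Gamma=xx^\top$. Let $\mathbb Q$ be the law under which the $A_{ij}$ are independent with means $a_{ij}$. The law \eqref{eq:model} has density $\mathcal L_x=\prod_{i<j}(1+x_ix_jB_{ij})$ with respect to $\mathbb Q$. Moreover, $\E_{\mathbb Q}B_{ij}=0$ and $\E_{\mathbb Q}B_{ij}^2=F_{ij}$.

\begin{lemma}\label{lem:kernel}
The kernel of the adjacency matrix of $\calR(P,n,b)$ consists of the vectors that are constant on each block and sum to zero on each copy.
\end{lemma}

\begin{lemma}\label{lem:subgauss}
Let $\omega$ be the inner product of two independent uniformly random vectors from $\{x\in\{\pm1\}^n:\one^\top x=0\}$. Then $\E\,e^{t\omega}\le e^{\nu t^2/2}$ for all $t\in\R$, where $\nu=n^2/(n-1)$.
\end{lemma}

\subsubsection{Proof of Theorem~\ref{thm:lower}}

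By Lemma~\ref{lem:kernel}, the planted $x$ assigns a uniformly random balanced sign vector to the $n$ blocks of each copy, independently across copies. Let $x'$ be an independent copy of $x$. Let $\omega\in\R^P$ list the inner products of their sign vectors, copy by copy. Then $\langle x,x'\rangle=b\one^\top\omega$. Any two blocks of a copy, equal or not, span exactly $b$ nonzero entries of $R$. So, with $z=x\circ x'$,
\[
\E_{\mathbb Q}[\mathcal L_x\mathcal L_{x'}]=\prod_{i<j}(1+F_{ij}z_iz_j)\le e^{z^\top Fz/2}=e^{\omega^\top\bar F\omega/2},\qquad \bar F=f_0b^2\one\one^\top+(f_1-f_0)bI.
\]
The largest eigenvalue of the $P\times P$ matrix $\bar F$ is $\lambda_1=f_0b^2P+(f_1-f_0)b$. We have $\sum_{i,j}F_{ij}=Pn^2\lambda_1$ and $m=P(n-1)$. Hence $\nu\lambda_1=\Lambda$. The other eigenvalues equal $(f_1-f_0)b$, and $\lambda_1\ge Pb^2\min(f_0,f_1)$. So the positive part $\bar F_+$ has trace at most $(1+L)\lambda_1$.

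Let $u=1+\epsilon$, so that $u\Lambda\le1-\epsilon^2$. Let $\mathbf g$ be a standard Gaussian vector. By Lemma~\ref{lem:subgauss},
\[
\E\,e^{u\omega^\top\bar F_+\omega/2}=\E\,e^{\sqrt u\,\mathbf g^\top\bar F_+^{1/2}\omega}\le\E\,e^{u\nu\,\mathbf g^\top\bar F_+\mathbf g/2}=\det(I-u\nu\bar F_+)^{-1/2}\le e^{(1+L)/(2\epsilon^2)}.
\]
The same lemma shows that $\langle x,x'\rangle$ is sub-Gaussian with variance proxy $b^2P\nu=N^2/m$. H\"older's inequality now gives
\[
\E_{\mathbb Q}\norm{\E_x[xx^\top\mathcal L_x]}_F^2=\E_{x,x'}\big[\langle x,x'\rangle^2\,\E_{\mathbb Q}\mathcal L_x\mathcal L_{x'}\big]\le CN^2/m.
\]
For any estimator $\hat x\in\{\pm1\}^N$, the Cauchy--Schwarz inequality yields
\[
\E\langle\hat x,x\rangle^2=\E_{\mathbb Q}\big\langle\hat x\hat x^\top,\E_x[xx^\top\mathcal L_x]\big\rangle\le CN^2/\sqrt m.
\]
Since $\err=\frac12(1-|\langle\hat x,x\rangle|/N)$, the theorem follows.\qed

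Corollary~\ref{cor:groups} is the case $b=1$ of Theorems~\ref{thm:main} and~\ref{thm:lower}.

\subsubsection{Proof of Theorem~\ref{thm:ratelower}}

Put $P=m/3-1\ge m/6$ and $b=\lfloor1/(8Nf_0)\rfloor\ge1/(16Nf_0)$. Then $4Pb\le N/6$. Let $\calR$ be the disjoint union of $\calR(P,4,b)$, the small copies, and $\calR(1,4,N/4-Pb)$, the large copy. By Lemma~\ref{lem:kernel}, its nullity is $m$. Fix a feasible labelling, and multiply it by an independent uniform sign on each small copy.

Given an estimator $\hat x$, choose its global sign so that it is correct on at least half of the large copy. Then $-\hat x$ makes at least $5N/12>4Pb$ mistakes. So $N\cdot\err$ is at least the number of mistakes of $\hat x$ on the small copies.

Changing the sign of one small copy changes the law of at most $4bN$ entries $A_{ij}$, all with $R_{ij}=0$. For each entry, the two laws have Hellinger affinity $\E_{\mathbb Q}(1-B_{ij}^2)^{1/2}\ge1-f_0$. The two laws of $A$ thus have affinity at least $1-4bNf_0\ge1/2$. By Le Cam's inequality, the average error of any test between them is at least a quarter of the squared affinity. So each node of a small copy is mislabelled with probability at least $1/16$, and
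\[
\E[\err]\ge\frac{Pb}{4N}\ge\frac m{384N^2f_0}\ge\frac1{384L\Lambda}.
\]
Some choice of the signs attains this bound.\qed

\section{Conclusion}

A representation constraint of nullity $m$ lowers the signal needed for community detection by at least the factor $m/N$. This gain is available in polynomial time for every representation graph of large nullity, and no larger gain holds in general. Several questions remain open.

\paragraph{High probability.} Like the corresponding results of \citet{HS} and \citet{DHS}, Theorem~\ref{thm:main} is a bound in expectation. We have not shown that a fixed advantage over guessing is attained with probability tending to one.

\paragraph{Practical algorithms.} Our algorithms use the model parameters and run in polynomial time of large degree. It would be useful to reach $\Lambda=1$ with a constrained version of the non-backtracking matrix or the Bethe Hessian.

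\paragraph{Individual representation graphs.} Outside the family $\calR(P,n,b)$, the threshold may lie below $\Lambda=1$. Its exact value depends on the set of feasible partitions, and not only on the nullity.

\appendix

\section{Proof of technical lemmas from Section~\ref{sec:alg}}

\subsection{Proof of Lemma~\ref{lem:weights}}

For any positive $g$, let $w=\Phi g/N$ and $W=\diag(w)$. Let $Y$ be a basis of $V$ with $Y^\top WY=I$, and set
\[
\Psi(g)_j=\Big(\frac Nm\norm{y_j}^2+\frac\eta{w_j}\Big)^{-1}.
\]
For a fixed basis $Y_0$ of $V$, the number $\norm{y_j}^2$ is the $j$th diagonal entry of $Y_0(Y_0^\top WY_0)^{-1}Y_0^\top$. Hence $\Psi$, as a function of $w$, is order-preserving and homogeneous of degree one. By homogeneity, it suffices to find a positive $g$ with $\min_j\Psi(g)_j/g_j\ge(1+\eta)^{-2}$.

We first show that every positive $g$ satisfies
\begin{equation}\label{eq:max}
\max_j\Psi(g)_j/g_j\ge(1+\eta)^{-1}.
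\end{equation}
Write $\Psi(g)_j=w_j/t_j$, where $t_j=\frac Nmw_j\norm{y_j}^2+\eta$. Since $\tr(Y^\top WY)=m$, the $t_j$ average to $1+\eta$. The numbers $d_i=\frac1N\sum_j\Phi_{ij}$ average to one. By concavity of the logarithm, $d_i\ln(w_i/d_i)\ge\frac1N\sum_j\Phi_{ij}\ln g_j$. Summing over $i$ and using the symmetry of $\Phi$ gives $\sum_id_i\ln(w_i/d_i)\ge\sum_jd_j\ln g_j$. Therefore
\[
\frac1N\sum_id_i\ln\frac{\Psi(g)_i}{g_i}\ge\frac1N\sum_id_i\ln\frac{d_i}{t_i}\ge-\ln(1+\eta),
\]
where the last step is Jensen's inequality. This proves \eqref{eq:max}.

Consider Hilbert's projective metric $d_H(g,g')=\ln\max_j(g_j/g'_j)-\ln\min_j(g_j/g_j')$. Order-preserving maps that are homogeneous of degree one do not increase it. The entries of $\Phi$ are within a factor $L$ of each other, so $\Phi$ maps the positive vectors into a set of diameter at most $2\ln L$. By the theorem of \citet{Birkhoff}, a positive matrix with image of diameter $d$ contracts $d_H$ by the factor $\tanh(d/4)$. So $\Psi$ has an image of diameter at most $2\ln L$, and contracts by $(L-1)/(L+1)$. After $O(1)$ iterations of $\Psi$ we reach a vector $g$ with $d_H(\Psi(g),g)\le\ln(1+\eta)$. Together with \eqref{eq:max}, this gives the required bound.\qed

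\subsection{Proof of Lemma~\ref{lem:color}}

Give each pair $e$ an independent uniform color $\chi(e)\in[k]$, and put $X_j=\sum_{e:\chi(e)=j}\xi_eJ_e$. Let $Z^\chi$ be the sum of the products of $X_1,\dots,X_k$ in all $k!$ orders. It is the part of \eqref{eq:Z} in which the $k$ pairs have different colors. Hence $(k^k/k!)Z^\chi$ has conditional mean $Z_k$. Dynamic programming over sets of colors computes $Z^\chi$ with at most $k2^k$ matrix products.

For independent uniform signs $\varsigma_1,\dots,\varsigma_k$ we have
\[
Z^\chi=\E_\varsigma\big[\varsigma_1\cdots\varsigma_k\,Z_k\big((\varsigma_{\chi(e)}\xi_e)_e\big)\big].
\]
Indeed, a term survives the average exactly when each color occurs an odd number of times, that is, once. For fixed $\chi$ and $\varsigma$, the signed variables are again $D$-bounded. So Lemma~\ref{lem:creation} gives $\E\norm{Z^\chi}_F^2\le C^km$. Let $\hat Z_k$ be the average of $(k^k/k!)Z^\chi$ over independent colorings. Since $k^k/k!\le e^k$ and $\ell=O(\ln m)$, a number $N^{O(1)}$ of colorings gives the stated accuracy.\qed

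\section{Proof of technical lemmas from Section~\ref{sec:analysis}}

\subsection{Proof of Lemma~\ref{lem:rec}}

By definition, $Z_{k+1}=\sum_e\xi_eJ_e\,Z_k|_{\xi_e=0}$. Let $U=\calZ_k$ with $k<\ell$. Setting $\xi_e=0$ replaces $(\xi_e-\mu_e)/\sigma_e$ by $-\mu_e/\sigma_e$. So $Z_k|_{\xi_e=0}$ has coefficient $U_\alpha-(\mu_e/\sigma_e)U_{\alpha\cup e}$ at each $\alpha\not\ni e$, and coefficient zero elsewhere. Multiplying by $\xi_e=\mu_e+\sigma_e\cdot(\xi_e-\mu_e)/\sigma_e$ gives the coefficients
\[
\mu_eU_\alpha-\frac{\mu_e^2}{\sigma_e}U_{\alpha\cup e}\quad\text{if }e\notin\alpha,\qquad\qquad \sigma_eU_{\alpha\setminus e}-\mu_eU_\alpha\quad\text{if }e\in\alpha.
\]
Multiplying by $J_e$ and summing over $e$ gives $((M+\calT+\calE)U)_\alpha$.\qed

\subsection{Proof of Lemma~\ref{lem:creation}}

For \eqref{eq:creation}, we may assume that the $U_\alpha$ are vectors. Expanding the square,
\[
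\norm{Q\calT U}^2=\sum_{|\alpha|\le\ell}\ \sum_{e,e'\in\alpha}\sigma_e\sigma_{e'}\langle QJ_eU_{\alpha\setminus e},QJ_{e'}U_{\alpha\setminus e'}\rangle.
\]
Sets of different sizes do not interact, and the coefficients with $|\alpha|=\ell$ do not appear. So we may also assume that $U$ is supported on sets of size exactly $d<\ell$. The terms with $e=e'$ sum to at most the first term of \eqref{eq:creation}.

Group the remaining terms by $\alpha_0=\alpha\setminus\{e,e'\}$. Fix $\alpha_0$, and put $u_e=U_{\alpha_0\cup e}$ for $e\notin\alpha_0$ and $u_e=0$ otherwise. After adding the nonnegative terms with $e=e'$, the group becomes
\[
\sum_{e,e'}\sigma_e\sigma_{e'}\langle QJ_eu_{e'},QJ_{e'}u_e\rangle=\sum_{j,j'}\sum_{i,i'}\Omega_{ii'}\,t_{ijj'}\,t_{i'j'j}.
\]
Here $\Omega=Y_1Q^\top QY_1^\top$, and $t_{ijj'}=\sigma_{ij}(Y_2u_{\{i,j\}})_{j'}$, with $t_{ijj'}=0$ if $i=j$. By the Cauchy--Schwarz inequality, the right side is at most
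\[
\norm\Omega\sum_{j,j'}\norm{t_{\cdot jj'}}\,\norm{t_{\cdot j'j}}\le\norm\Omega\sum_{i,j,j'}t_{ijj'}^2\le\frac Cm\norm Q^2\sum_e\norm{u_e}^2.
\]
Each coefficient of $U$ appears for $d$ sets $\alpha_0$. Summing over $\alpha_0$ proves \eqref{eq:creation}.

Next, let $u_i^\top$ and $v_i^\top$ denote the rows of $Y_1$ and $Y_2$. For $e=\{i,j\}$,
\[
J_e^\top HJ_e\preceq2(u_i^\top Hu_i)v_jv_j^\top+2(u_j^\top Hu_j)v_iv_i^\top.
\]
Hence $\sum_eJ_e^\top HJ_e\preceq2\,\tr(Y_1HY_1^\top)\,Y_2^\top Y_2$, which gives \eqref{eq:trace}. Exchanging $Y_1$ and $Y_2$ also gives $\sum_eJ_eJ_e^\top\preceq CmI$.

The first sum in the definition of $\calE$ has norm at most $(Cd/N)\norm U$, as $\norm{J_e}\le D^2$. For the second, note that $\mu_e^2/\sigma_e\le|\mu_e|\le D/N$. Thus
\[
\Big\lVert\sum_{e\notin\alpha}\frac{\mu_e^2}{\sigma_e}J_eU_{\alpha\cup e}\Big\rVert_F^2\le\frac{D^2}{N^2}\Big\lVert\sum_eJ_eJ_e^\top\Big\rVert\sum_{e\notin\alpha}\norm{U_{\alpha\cup e}}_F^2\le\frac{Cm}{N^2}\sum_{e\notin\alpha}\norm{U_{\alpha\cup e}}_F^2.
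\]
Summing over $\alpha$ proves \eqref{eq:E}.

For large $m$ we have $\ell\le\sqrt m$, and the three bounds give $\norm{M+\calT+\calE}\le C$. The last claim follows from Lemma~\ref{lem:rec} and \eqref{eq:parseval}.\qed

\subsection{Proof of Lemma~\ref{lem:power}}

By Schur's theorem, we may assume that $M$ is complex and upper triangular. Let $M'$ be its strictly upper triangular part. Split the indices greedily into consecutive intervals, each as long as possible subject to the following condition: the columns of $M'$ in the interval, other than the first, have total squared norm at most $u^2/4$. There are at most $1+4D'^2/u^2$ intervals.

In each diagonal block of $M'$ the first column is zero. So the block diagonal part of $M$ has norm at most $\rho(M)+u/2$. Let $t=\min(1,u/(2D'))$, and let $T$ be the diagonal matrix equal to $t^j$ on the $j$th interval. Passing to $T^{-1}MT$ preserves the diagonal blocks, and multiplies every other nonzero entry by a factor of at most $t$. Thus $\norm{T^{-1}MT}\le\rho(M)+u$. The condition number of $T$ is at most $t^{-4D'^2/u^2}$, and the lemma follows.\qed

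\subsection{Proof of Lemma~\ref{lem:walk}}

Put $\calX=\calT+\calE$. By \eqref{eq:creation} with $Q=H^{1/2}$ and by \eqref{eq:E}, we have $\norm{H^{1/2}\calX U}\le(\beta_1+o(1))\norm{H^{1/2}U}$ for all $U$. We also apply \eqref{eq:creation} with $Q=M$, together with \eqref{eq:trace}, \eqref{eq:E} and $\norm M_F\le C$. For large $m$ this gives
\begin{equation}\label{eq:two}
\norm{\calX^j}\le C\beta^j\ \text{ for all }j,\qquad \norm{M\calX U}\le\frac{C(d+1)}{\sqrt m}\norm U\ \text{ if $U$ has degree at most }d.
\end{equation}
Write $\rho=\rho(M)$. Choose a constant $u>0$ with $(1+u/\theta)^{\ell+1}\le m^{1/4}$ for large $m$, and put $\bar\rho=\rho+u$. Then $\bar\rho^{\,j}\le m^{1/4}\rho^j$ for $j\le\ell+1$. By Lemma~\ref{lem:power} and \eqref{eq:two}, $\norm{\calX^iM^j}\le C\bar\rho^{\,i+j}$.

Consider the words of length $j\le\ell+1$ in the letters $M$ and $\calX$, viewed as operators. Call an occurrence of $M\calX$ a \emph{descent}. Deleting the descents from a word with $t$ descents leaves $t+1$ pieces, each of the form $\calX^iM^{i'}$ with $i,i'\ge0$. So there are at most $(\ell+2)^{2t+2}$ such words, and each has norm at most $C\bar\rho^{\,j}(C\ell/\sqrt m)^t$. Summing a geometric series, we get
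\begin{equation}\label{eq:words}
\sum_{\text{words of length $j$ with at least $t$ descents}}\norm{\text{word}}\le C\ell^8m^{1/4-t/2}\rho^j,\qquad t=1,2.
\end{equation}

(a) Every word in the expansion of $M(M+\calX)^k$, other than $M^{k+1}$, has a descent. By \eqref{eq:words}, the operator $M(M+\calX)^k-M^{k+1}$ has norm $o(1)\rho^{k+1}\le o(1)\norm{M^{k+1}}$. Apply it to a unit vector, viewed as a family of degree zero, and take the coefficient at $\emptyset$.

(b) Expand $\calZ_k=(M+\calX)^kI$. Since $\norm I_F=\sqrt m$, the words with at least two descents contribute $o(1)\rho^k$ by \eqref{eq:words}. Since $\norm M_F\le C$, the words with one descent whose rightmost letter is $M$ also contribute $o(1)\rho^k$. Both contributions are at most $\norm{M^{k+1}}$, because $\rho\ge\theta$.

The remaining words are $\calX^k$ and $\calX^iM^{k-i-j}\calX^j$ with $i+j<k$. By \eqref{eq:two} and \eqref{eq:good}, $\norm{\calX^kI}\le C\beta^k\sqrt m\le C\norm{M^{k+1}}$. For $j\ge1$, the family $\calX^{j-1}I$ has degree at most $j-1$ and norm at most $C\beta^{j-1}\sqrt m$. Hence $\norm{M\calX^jI}\le C(j+1)\beta^j$ by \eqref{eq:two}, and this bound also holds for $j=0$. Using \eqref{eq:good} again,
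\[
\norm{\calX^iM^{k-i-j}\calX^jI}\le C(j+1)\beta^{i+j}\norm{M^{k-i-j-1}}\le C(j+1)(\beta/\gamma)^{i+j}\norm{M^{k+1}}.
\]
The sum over $i$ and $j$ converges because $\beta<\gamma$.

(c) This is the record argument of \citet{Pliss}. Let $u_j=\ln(\gamma^{-j}\norm{M^j})$. Then $u_0=0$ and $u_{j+1}-u_j\le C$, and $u_{\ell+1}\ge\ln m$ because $\rho\ge\theta$. As $j$ goes from $0$ to $\ell+1$, the quantity $\max\{\frac12\ln m,u_0,\dots,u_j\}$ therefore rises by at least $\frac12\ln m$. It rises by at most $C$ in each step, and only when $j-1$ is good. So at least $\ln m/(2C)-1\ge c\ell$ lengths in $[\ell]$ are good.\qed

\subsection{Proof of Lemma~\ref{lem:kernel}}

It suffices to treat one copy. For each $b$th root of unity $\lambda$, the vectors of the form $(i,t)\mapsto v_i\lambda^t$ form an invariant subspace, and these subspaces span $\mathbb C^{nb}$. Such a vector lies in the kernel if and only if
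\[
v_i+\lambda\sum_{j>i}v_j+\bar\lambda\sum_{j<i}v_j=0\qquad\text{for all }i\in[n].
\]
For $\lambda=1$ this says $\sum_iv_i=0$, which gives the vectors in the statement. Let $\lambda\ne1$, so that $b>1$ and $n\ge4$. Subtracting consecutive equations gives $v_{i+1}=-\bar\lambda v_i$. The first equation then becomes $v_1\sum_{j=1}^{n-2}(-\bar\lambda)^j=0$. For $\lambda=-1$, the sum is $n-2\ne0$. For $\lambda\ne\pm1$, it vanishes only if $\lambda^{n-2}=1$, which is excluded by $\gcd(n-2,b)\le2$. Hence $v=0$.\qed

\subsection{Proof of Lemma~\ref{lem:subgauss}}

Let $n=2k$. Then $\omega/2=2j-k$ with probability $\binom kj^2/\binom{2k}k$. Put $\psi_k(t)=\E\,e^{t\omega/2}$, $\psi_0=1$ and $u=\sinh^2(t/2)$. By Parseval's identity,
\[
\binom{2k}k\psi_k(t)=\frac1{2\pi}\int_0^{2\pi}\big|e^{t/2}+e^{-t/2}e^{\mathrm i\vartheta}\big|^{2k}d\vartheta=\frac1{2\pi}\int_0^{2\pi}\Big(4u+4\cos^2\frac\vartheta2\Big)^kd\vartheta.
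\]
The mean of $(4\cos^2\frac\vartheta2)^i$ is $\binom{2i}i$. Hence $\psi_k=\sum_{j=0}^kc_{k,j}u^j$, where
\[
c_{k,j}=\frac{\phi(k)\phi(k-1)\cdots\phi(k-j+1)}{j!},\qquad \phi(i)=\frac{2i^2}{2i-1}.
\]
It follows that $d\psi_k/du=\phi(k)\psi_{k-1}$. For every $i\ge1$ we have $\phi(i)-\phi(i-1)=1-\frac1{(2i-1)(2i-3)}\ge\frac23$. So, for $1\le j\le k$,
\[
c_{k,j}-c_{k-1,j}=c_{k-1,j-1}\,\frac{\phi(k)-\phi(k-j)}j\ge\frac23c_{k-1,j-1}.
\]
Thus $\psi_k\ge(1+2u/3)\psi_{k-1}$. Comparing Taylor coefficients shows that $1+2u/3=(2+\cosh t)/3\ge(\sinh t)/t$. For $t>0$ we obtain
\[
\frac d{dt}\ln\psi_k\le\frac{\phi(k)\sinh t}{2(1+2u/3)}\le\frac{\phi(k)\,t}2.
\]
Integrating, and using that $\psi_k$ is even, gives $\E\,e^{t\omega}=\psi_k(2t)\le e^{\phi(k)t^2}=e^{\nu t^2/2}$.\qed

\end{document}
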